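# Sample Complexity of SNR Feature Selection for Gaussian Latent Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kansabanik and Barbu select features by ranking their signal-to-noise ratios (SNRs) in a latent factor model. They leave open a finite-sample recovery guarantee for unequal noise variances. This paper determines, up to a logarithmic factor, how many samples any method needs for this task. The model is Gaussian, with $d$ features, bounded loadings, and noise variances bounded above and below. It has at most $r$ factors, all of strength comparable to $\lambda$, where $r$ is fixed and $\lambda$ exceeds a constant. The $m$ best features, with $r<m\le\lambda$, are separated from the rest by a small fixed SNR gap. Finding all but $k$ of them with high confidence takes
$$1+(d/\lambda^2)^{\ell/(\ell+1)}\ \text{ samples},\qquad \ell=\Big\lfloor\frac{2r-2}{2k+1}\Big\rfloor .$$
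In particular, $O(\log d)$ samples find all but $r-1$ of them, while finding one more takes at least order $\sqrt d/\lambda$ samples when $r\ge2$. For exact recovery from $n$ samples, with $r\ge2$ and $\lambda\le d/4$, we also determine the smallest usable gap. It is $\min\{1,\,n^{-1/2}(1+d/(n\lambda^2))^{r-1}\}$, up to a factor of order $\sqrt{\log d}$.

## I. Introduction

A latent factor model divides the variance of each feature into a part explained by common factors and a part specific to that feature. Kansabanik and Barbu [1], [2] use the ratio of the two parts as a selection criterion. They fit a model $x=\mu+W\gamma+\varepsilon$ to each class and keep the $m$ features with the largest $\mathrm{SNR}_i=(WW^T)_{ii}/\sigma_i^2$.

For fixed $d$, they prove that the selection is consistent when a gap separates the $m$ largest SNRs from the others. For equal noise variances, they give a finite-sample guarantee, which needs $n$ at least of order $d$ when the SNRs are bounded. For unequal noise variances, they obtain an asymptotic SNR error of $O_p(\sqrt{d/n})$ under pervasive factors. They observe that pervasiveness is at odds with feature selection, and they leave finite-sample recovery in this model open.

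This paper asks how far these guarantees can be improved by any method. The answer depends on the number $r$ of factors and on the number $k$ of relevant features that the method may miss. It is governed by the integer
$$\ell=\Big\lfloor\frac{2r-2}{2k+1}\Big\rfloor .\tag{1}$$
Table I lists some of the resulting exponents. The ranks $3$ and $20$ are those used in the experiments of [1].

**Table I.** Exponent of $d/\lambda^2$ in the sample complexity, under the assumptions of Theorem 1.

| | $k=0$ | $k=1$ | $k=2$ | $k=3$ | $k=4$ |
|---|---|---|---|---|---|
| $r=2$ | 2/3 | 0 | 0 | 0 | 0 |
| $r=3$ | 4/5 | 1/2 | 0 | 0 | 0 |
| $r=5$ | 8/9 | 2/3 | 1/2 | 1/2 | 0 |
| $r=20$ | 38/39 | 12/13 | 7/8 | 5/6 | 4/5 |

All results concern Gaussian models with bounded parameters and a bounded number of factors of comparable strength. The contributions are as follows.

- Upper and lower bounds on the sample size for selection with at most $k$ misses. At a small fixed gap, they match up to a logarithm for every $r$ and $k$ (Theorem 1).
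- A finite-sample guarantee of exact recovery with unequal noise variances and without pervasiveness. For $r\ge2$, its gap condition is optimal up to a factor $\sqrt{\log d}$ (Theorem 2).
- An explicit family of hard models, in which at most $2k+1$ noise variances are unknown and all the others equal one (Section IV-C).

## II. Related Work

### A. Estimation in Factor Models

Anderson and Rubin [3] gave the classical conditions for identifying the noise variances. Bai and Li [4] developed the likelihood theory for pervasive factors that is used in [1]. Finite-sample theory is available for HeteroPCA [5], including entrywise inference [6], and for principal components with weak factors [7].

These high-dimensional analyses work where the loading space can be estimated. In the present model this requires $n$ at least of order $d/\lambda^2$ [5]. When $d/\lambda^2$ is large, our sample sizes are smaller than that by a power of $d/\lambda^2$, apart from a logarithm. We know of no earlier matching bounds for selection by SNR in this range.

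### B. Functionals in the Sublinear Regime

The closest work concerns the explained variance in regression with unknown design covariance. Verzelen and Gassiat [8] proved lower bounds by matching the moments of two discrete spectral measures. Kong and Valiant [9] estimated such moments by sums over paths, and proved upper and lower bounds whose exponents depend on the desired accuracy.

Our path statistics are a split-sample version of those in [9]. The principle that successive moments cost $d^{1/2},d^{2/3},d^{3/4},\dots$ samples also comes from this literature. What we determine is how many moments are needed to select features. This depends on how several features can share a limited number of factors, which has no counterpart for a single response.

### C. Proof Techniques

The lower bounds use the information-percolation inequality of Abbe and Boix-Adserà [10] and of Polyanskiy and Wu [11]. The upper bounds count dimensions of block Krylov spaces, as in the theory of controllability indices [12]. One procedure uses random colourings in the manner of [13].

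## III. SNR Feature Selection from Path Statistics

### A. Notations

We write $[d]=\{1,\dots,d\}$, and $e_i$ for a coordinate vector. The matrix $\Pi_A$ projects onto the coordinates in $A$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. A number $K\ge2$ is fixed throughout. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $r$ and $K$.

### B. The Model

We observe $n$ independent samples from $\mathcal N(0,\Sigma)$, where
$$\Sigma=WW^T+\Psi,\qquad W\in\mathbb R^{d\times r},\qquad \Psi=\mathrm{diag}(\sigma_1^2,\dots,\sigma_d^2).$$
An unknown mean can be removed by differencing pairs of samples. Let $w_i\in\mathbb R^r$ be the $i$-th row of $W$, so that $\mathrm{SNR}_i=\|w_i\|^2/\sigma_i^2$. For $\lambda\ge1$, $1\le m<d$ and $g>0$, we assume the following.

- **(A1)** $1/K\le\sigma_i^2\le K$ and $\|w_i\|^2\le K$ for all $i$.
- **(A2)** The nonzero eigenvalues of $W^TW$ lie in $[\lambda/K,K\lambda]$.
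- **(A3)** A set $S$ of $m$ features satisfies $\min_{i\in S}\mathrm{SNR}_i\ge\max_{j\notin S}\mathrm{SNR}_j+g$.

The number of factors is the rank of $W$, which may be less than $r$. Pervasive factors correspond to $\lambda\asymp d$. Assumption (A3) is the gap condition of [2].

A *selector* is a possibly randomized function of the data that returns a set $\hat S$ of $m$ features. It may depend on $r,K,\lambda,m,g$. It *misses* $|S\setminus\hat S|$ features.

Put $v_i=w_i/\sqrt{\Sigma_{ii}}$. Then $\|v_i\|^2=\mathrm{SNR}_i/(1+\mathrm{SNR}_i)$. Since $\mathrm{SNR}_i\le K^2$, the numbers $\|v_i\|^2$ have a gap of at least
$$g'=g/(1+K^2)^2 .$$
We also write
$$\kappa=1+\frac{d}{n\lambda^2},\qquad \zeta=\sqrt\kappa .$$

### C. Path Statistics

Split the sample into $2r+1$ batches of size $N=\lfloor n/(2r+1)\rfloor$, with second moment matrices $\hat\Sigma_0,\dots,\hat\Sigma_{2r}$. For $0\le a\le 2r$ and sets $A_1,\dots,A_a\subseteq[d]$, define
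$$T_{ij}=\lambda^{-a}\,e_i^T\hat\Sigma_0\Pi_{A_1}\hat\Sigma_1\cdots\Pi_{A_a}\hat\Sigma_a e_j,\qquad 
\hat\mu_{ij}(A_1,\dots,A_a)=\frac{T_{ij}}{(\tilde\Sigma_{ii}\tilde\Sigma_{jj})^{1/2}}.\tag{2}$$
Here $\tilde\Sigma_{ii}$ is $(\hat\Sigma_0)_{ii}$ clipped to $[1/K,2K]$.

When every set is $[d]$, we denote the statistic by $\hat\mu^{(a)}_{ij}$. For large $\lambda$ it estimates $v_i^T(W^TW/\lambda)^av_j$. The exception is the case $a=0$, $i=j$, which is exactly the quantity to be ranked.

### D. Two Selection Procedures

The first procedure collects all models that fit the statistics of order at most $\ell$. It then returns a set close to all of their top sets. The tolerance $\eta_0$ is supplied by Lemma 3.

> **Algorithm 1: Selection with at most $k$ misses**
>
> 1. Let $\mathcal C$ be the set of pairs $(M,G)$ with the following properties.
>    - $M\in\mathbb R^{r\times d}$ has columns of norm at most one.
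>    - Its $m$ largest squared column norms, indexed by $S(M)$, exceed the others by at least $g'$.
>    - $G$ is symmetric with spectrum in $[1/K,K]$.
>    - $|(M^TG^aM)_{ij}-\hat\mu_{ij}^{(a)}|\le\eta_0$ for $0\le a\le\ell$ and all $i,j$, except when $a=0$ and $i=j$.
> 2. Return a set $\hat S$ of size $m$ that minimizes $\max_{(M,G)\in\mathcal C}|S(M)\setminus\hat S|$. If $\mathcal C$ is empty, return any set of size $m$.

The second procedure compares features two at a time. A *word* $\alpha=(s_1,\dots,s_a)$ is a sequence of distinct letters from $[2r]$, possibly empty. We put $|\alpha|=a$ and $G_\alpha=G_{s_1}\cdots G_{s_a}$.

A *configuration* consists of a matrix $M\in\mathbb R^{r\times2}$ with columns of norm at most one, and symmetric matrices $G_1,\dots,G_{2r}$ with spectra in $[c_0,K]$, where $c_0=1/(8rK)$. Its *moments* are the entries of the matrices $\zeta^{-|\alpha|}M^TG_\alpha M$, omitting the two diagonal entries for the empty word.

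> **Algorithm 2: Ranking by pairwise comparisons**
>
> 1. Draw $\lceil8\log(2/\delta)\rceil$ independent uniform colourings of $[d]$ with $2r$ colours.
> 2. For each colouring and each pair $\{i,j\}$, let $A_s$ be the features of colour $s$ other than $i$ and $j$.
> 3. Fit a configuration whose moments are closest, in maximum norm, to the statistics $\zeta^{-a}\hat\mu_{i'j'}(A_{s_1},\dots,A_{s_a})$ with $i',j'\in\{i,j\}$. Vote for the feature with the longer fitted column.
> 4. Decide each pair by majority over the colourings. Rank the features by their numbers of wins, breaking all ties arbitrarily.

## IV. Theoretical Analysis

All proofs are in the Supplementary Material.

### A. Selection with at Most $k$ Misses

**Theorem 1 (Sample Complexity at a Fixed Gap).** *Let $m>r$ and $k\ge0$, and let $\ell$ be given by (1).*

*(a) There is $C_g$, depending only on $r,K,g$, such that the following holds. If $\delta\in(0,1/2)$, $\lambda\ge C_g$ and*
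$$n\ge C_g\log(d/\delta)\Big(1+(d/\lambda^2)^{\ell/(\ell+1)}\Big),$$
*then under (A1)–(A3), Algorithm 1 misses at most $k$ features with probability at least $1-\delta$.*

*(b) There is $c>0$, depending only on $r$, such that the following holds. If $k\le r-2$, $m\le\lambda$, $g\le c$ and*
$$n\le c\,(d/\lambda^2)^{\ell/(\ell+1)},$$
*then every selector misses more than $k$ features with probability at least $4^{-k-1}$ in some model satisfying (A1)–(A3).*

For $k\ge r-1$ we have $\ell=0$, and part (a) needs only $O(\log(d/\delta))$ samples. For $k\le r-2$, the two parts match up to the logarithm whenever $\delta<4^{-k-1}$. The restriction $m\le\lambda$ is mild, since (A1)–(A3) already force $mg\le rK^2\lambda$.

**Origin of the exponent.** Below $(d/\lambda^2)^{\ell/(\ell+1)}$ samples, paths of order $\ell$ are too noisy to use. Hiding the SNR of a feature from all shorter paths takes about $\ell/2$ factors. Forcing $k+1$ misses takes $2k+1$ hidden features, and the features that compete with them need one more factor. This gives the budget $(2k+1)\ell/2+1\le r$, which is (1). Lemma 2 shows that no sharing of factors improves on this budget.

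**The role of unequal noise.** If all noise variances are equal, the SNRs are ordered like the variances $\Sigma_{ii}$. Sorting the sample variances then recovers $S$ from $O(\log d)$ samples at a fixed gap. In the examples for exact recovery, a single unknown noise variance raises the cost to $(d/\lambda^2)^{(2r-2)/(2r-1)}$.

### B. Exact Recovery

**Theorem 2 (Smallest Gap for Exact Recovery).** *Let $r\ge2$.*

*(a) Suppose (A1)–(A3) hold with $\lambda\ge64r^3K^4$. If $\delta\in(0,1/2)$ and*
$$g\ge C\sqrt{\frac{\log(d/\delta)}{n}}\Big(1+\frac{d}{n\lambda^2}\Big)^{r-1},$$
*then with probability at least $1-\delta$ the first $m$ features ranked by Algorithm 2 form $S$.*

*(b) Suppose $r<m\le\lambda\le d/4$ and*
$$g\le c\min\Big\{1,\ \frac1{\sqrt n}\Big(1+\frac{d}{n\lambda^2}\Big)^{r-1}\Big\}.$$
*Then every selector has $\hat S\ne S$ with probability at least $1/4$ in some model satisfying (A1)–(A3).*

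**Comparison with earlier guarantees.** Once $n\ge d/\lambda^2$, a gap of order $\sqrt{\log d/n}$ suffices. This covers pervasive factors, for which the error bound of [1] is $\sqrt{d/n}$. For bounded $\lambda$ and a fixed gap, the sample size can be reduced from order $d$ to $d^{(2r-2)/(2r-1)}$ up to a logarithm, and no further. The lower bounds apply to all four estimators in [1], and to any version with sample splitting.

**Changing the number of features.** Algorithm 2 uses neither $m$ nor $g$. As in [1], one ranking therefore serves every subset size at which the gap is large enough.

### C. The Hard Example

Fix integers $\ell,D\ge1$ and a number $\epsilon\in(0,1]$, and put $\tau^2=\lambda/D$. A *chain of length* $t\in\{\ell-1,\ell\}$ has a head feature $x_0$ and $\lceil\ell/2\rceil$ blocks of $D$ features. Given signs $u_j$ and independent standard normal variables $\gamma_a,z_j$, it is defined by
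$$x_0=\sqrt\epsilon\,\gamma_0+z_0,\qquad x_j=\tau u_jf_a+z_j\quad(j\text{ in block }a),$$
$$f_a=\mathbf 1\{2a-1\le t\}\,\gamma_{a-1}+\tfrac15\,\mathbf 1\{2a\le t\}\,\gamma_a .$$
Let $P_t$ be the law of $n$ samples when the signs are drawn once, independently and uniformly. Put $\omega=\big(\sum_{a=0}^{\lfloor\ell/2\rfloor}25^a\big)^{-1}$.

**Proposition 1 (Indistinguishable Chains).** *Suppose $\lambda\ge2$ and $\varrho:=48n\lambda^2/D\le1/2$.*

*(a) The chain has $\lceil t/2\rceil$ factors and satisfies (A1)–(A2). Its block features have SNR at most $2\lambda/D$. Its head has SNR equal to $\epsilon$ if $t$ is odd, and at most $\epsilon(1-\omega)$ if $t$ is even.*

*(b)* $\mathrm{KL}(P_\ell\,\|\,P_{\ell-1})\le2\varrho+12(\ell+2)\,n\epsilon^2\varrho^{\ell}$.

The SNR of the head thus depends on the parity of the length. The far end of the chain, which decides the parity, is nearly invisible. The lower bounds place $2k+1$ such chains side by side.

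## V. Conclusion

For Gaussian models with bounded parameters and factors of comparable strength, this paper determined the sample complexity of SNR selection at a small fixed gap, up to a logarithm. All but $r-1$ relevant features can be found from logarithmically many samples. The cost of the remaining ones is governed by (1).

The results have several limitations. The lower bounds use many discarded features with small nonzero SNR, as (A3) allows. They do not apply if all discarded features are known to have zero loadings. Algorithm 1 has a non-explicit tolerance, and we make no claim about its running time. The optimal dependence on $g$ for $k\ge1$ is not determined here, nor is the finite-sample behaviour of the EM estimator used in [1].

## VI. Supplementary Material

### A. Concentration of the Path Statistics

**Lemma 1 (Path Statistic Error).** *Assume (A1)–(A2). Fix $i,j$ and $A_1,\dots,A_a$, and let $1\le L\le N$. With probability at least $1-Ce^{-L}$,*
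$$\Big|\hat\mu_{ij}(A_1,\dots,A_a)-\frac{\mathbb ET_{ij}}{\sqrt{\Sigma_{ii}\Sigma_{jj}}}\Big|\le C\sqrt{L/n}\;\zeta^a .$$

*Proof.* Write $\|y\|_\Sigma^2=y^T\Sigma y$. We have $\|\Sigma\|\le C\lambda$ and $\|\Sigma\|_F\le C(\lambda+\sqrt d)$. Since $0\preceq\Sigma^{1/2}\Pi_A\Sigma^{1/2}\preceq\Sigma$, it follows that $\|\Pi_A\Sigma y\|_\Sigma\le C\lambda\|y\|_\Sigma$. Define
$$y_0=e_i,\quad y_t=\lambda^{-1}\Pi_{A_t}\hat\Sigma_{t-1}y_{t-1},\qquad z_a=e_j,\quad z_{t-1}=\lambda^{-1}\Pi_{A_t}\Sigma z_t .$$
Then $\|z_t\|_\Sigma\le C$ and $|\mathbb ET_{ij}|=|y_0^T\Sigma z_0|\le C$. Telescoping gives
$$T_{ij}-\mathbb ET_{ij}=\sum_{t=0}^a y_t^T(\hat\Sigma_t-\Sigma)z_t .$$
The vector $y_t$ is independent of batch $t$. Given $y_t$, the $t$-th term is a centred average of $N$ products of two Gaussian variables. By Bernstein's inequality, its absolute value is at most $C\sqrt{L/N}\,\|y_t\|_\Sigma$ with probability at least $1-2e^{-L}$.

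It remains to bound $\|y_t\|_\Sigma$. Regress each sample $x$ of batch $t$ on $x^Ty_t$. Conditionally on $y_t$, this gives
$$\hat\Sigma_ty_t=\frac QN\,\Sigma y_t+\frac{\sqrt Q}{N}\,\|y_t\|_\Sigma\,\xi,$$
where $Q\sim\chi^2_N$ and $\xi$ is a centred Gaussian vector with covariance at most $\Sigma$. By the chi-square and Gaussian concentration inequalities, with probability at least $1-2e^{-L}$,
$$Q\le5N,\qquad \|\Pi_{A_{t+1}}\xi\|_\Sigma\le\|\Sigma\|_F+\sqrt{2L}\,\|\Sigma\| .$$
Since $L\le N$, we obtain $\|y_{t+1}\|_\Sigma\le C\zeta\|y_t\|_\Sigma$. Hence $|T_{ij}-\mathbb ET_{ij}|\le C\sqrt{L/n}\,\zeta^a$.

The case $a=0$ also gives $|\tilde\Sigma_{ii}-\Sigma_{ii}|\le C\sqrt{L/n}$, and likewise for $j$. Both variances and their estimates lie in $[1/K,2K]$, so the normalization adds at most $C\sqrt{L/n}$. ∎

### B. Proof of Theorem 1(a)

For $k\ge r-1$ the value of $\ell$ is zero, so we may assume $k\le r-1$. We begin with the case of exactly known moments.

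Consider pairs $(M,G)$ with $M\in\mathbb R^{r\times p}$ and $G$ positive definite. Say that $(M',G')$ *matches* $(M,G)$ if
$$M^TG^aM=M'^TG'^aM'\quad(1\le a\le\ell)$$
and the matrix $\Delta=M^TM-M'^TM'$ is diagonal.

**Lemma 2 (Factor Budget).** *No pair $(M,G)$ has both of the following properties.*

*(i) There is a set $B$ of $2k+1$ indices such that, for each $i\in B$, some matching pair has $\Delta_{ii}\ne0$.*

*(ii) There are a matching pair $(M',G')$ and disjoint sets $I,J$ of sizes $k+1$ and $r+1$, such that $\Delta_{ii}>0$ for $i\in I$ and $M'e_j\ne0$ for $j\in J$.*

*Proof.* Suppose both hold. First let $\ell=0$, so that $k=r-1$. The matrix $\Delta$ in (ii) is positive semidefinite on $\ker M'$, so it has at most $r$ negative entries. Choose $j\in J$ with $\Delta_{jj}\ge0$. Then $M^TM=M'^TM'+\Delta$ is positive definite on the $r+1$ coordinates $I\cup\{j\}$. This contradicts $\operatorname{rank}M\le r$.

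Now let $\ell\ge1$. Let $\mathcal K_t$ be the span of the columns of $M,GM,\dots,G^{t-1}M$, with $\mathcal K_0=\{0\}$. Define
$$R_t=\{u\in\mathbb R^p: Mu\in G\mathcal K_t\},\qquad p_t=\operatorname{codim}R_t .$$
The map $u\mapsto Mu$ induces a surjection onto $\mathcal K_{t+1}/G\mathcal K_t$ with kernel $R_t$. Since $G$ is invertible, $p_t=\dim\mathcal K_{t+1}-\dim\mathcal K_t$. Therefore
$$\sum_{t\ge0}p_t\le r.\tag{3}$$

For $u\in R_t$, there are vectors $u_0=u,u_1,\dots,u_t$ with $z:=\sum_{a=0}^tG^aMu_a=0$. For a matching pair, put $z'=\sum_{a=0}^tG'^aM'u_a$. We draw three conclusions.

First, suppose $2t+1\le\ell$. Then $z'^TG'z'=z^TGz=0$, so $z'=0$. Hence $\Delta u=M^Tz-M'^Tz'=0$ for every matching pair. By (i), $u$ vanishes on $B$. Thus $p_t\ge2k+1$.

Second, take $t=0$. We have $|B|\le p_0\le r$, so there is $j\in J\setminus B$. Since $M'e_j\neq0$ and the moments of order one agree, $Me_j\ne0$. Thus $e_j$ vanishes on $B$ but is not in $R_0=\ker M$. This gives $p_0\ge2k+2$.

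Third, suppose $2t=\ell$. For the pair in (ii), $u^T\Delta u=\|z\|^2-\|z'\|^2\le0$. So $R_t$ contains no nonzero vector supported on $I$, and $p_t\ge k+1$.

We substitute these bounds into (3). If $\ell=2q-1$, we get $r\ge(2k+1)q+1$. If $\ell=2q$, we get $r\ge(2k+1)q+k+2$. In both cases $(2k+1)(\ell+1)\le2r-2$, which contradicts (1). ∎

**Lemma 3 (Existence of a Common Selection).** *There is $\eta_0=\eta_0(r,K,g)>0$ such that, for any values of the statistics, some set $\hat S$ of size $m$ satisfies $|S(M)\setminus\hat S|\le k$ for all $(M,G)\in\mathcal C$.*

*Proof.* Form $\mathcal C$ with a tolerance $\eta$, and suppose no such $\hat S$ exists. Then $\mathcal C$ is nonempty and $d-m>k$. Write $h_i(M)=\|Me_i\|^2$. Let $B$ be the set of $i$ for which two members of $\mathcal C$ have values of $h_i$ more than $g'/3$ apart.

*Step 1: $|B|\ge2k+1$.* Suppose not. Choose $A\subseteq B$ with $|A|\le k$ and $|B\setminus A|\le k$. Order the complement of $B$ by decreasing $h_i(M_0)$, for one fixed member of $\mathcal C$. Let $\hat S$ consist of $A$ and the first $m-|A|$ elements in this order. There are enough elements because $d-m>k$.

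For any member $M$, the set $S(M)\setminus B$ is an initial segment of this order, because $g'>2g'/3$. With $H=S(M)\cap B$, we get
$$|S(M)\setminus\hat S|=|H\setminus A|+(|A|-|H|)_+=\max\{|H\setminus A|,|A\setminus H|\}\le k .$$
This contradicts our supposition.

*Step 2: two distant members.* No set $S(M)$ can serve as $\hat S$, so two members satisfy $|S(M)\setminus S(M')|\ge k+1$. This condition is symmetric in the two members. Label them so that
$$\min_{i\in S(M)}h_i(M)\ge\min_{i\in S(M')}h_i(M').$$
Then $h_i(M)-h_i(M')\ge g'$ on $S(M)\setminus S(M')$. Let $I$ consist of $k+1$ of these indices. Since $m>r$, we can choose $J\subseteq S(M')$ of size $r+1$. It is disjoint from $I$, and $h_j(M')\ge g'$ on $J$.

*Step 3: compactness.* Keep $2k+1$ elements of $B$. For each such $i$, some member $M^{(i)}$ has $|h_i(M)-h_i(M^{(i)})|\ge g'/6$. Restrict $M$, $M'$ and the $M^{(i)}$ to these indices together with $I\cup J$. We obtain $2k+3$ pairs, each with at most $3k+r+3$ columns. They lie in a compact set independent of $d$ and $m$, and they satisfy the matching equations up to $2\eta$.

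If this happened for arbitrarily small $\eta$, we could pass to a subsequence with fixed index sets along which all the pairs converge. The limit would satisfy (i) and (ii) of Lemma 2, which is impossible. ∎

*Proof of Theorem 1(a).* Let $M=[v_1,\dots,v_d]$ and $G=W^TW/\lambda+\Pi_0$, where $\Pi_0$ projects onto $\ker W$. By Lemma 3, it suffices to show that $(M,G)\in\mathcal C$ with probability at least $1-\delta$.

For $a=0$ and $i\ne j$, we have $\mathbb ET_{ij}=w_i^Tw_j$. For $a\ge1$, expand
$$\mathbb ET_{ij}=\lambda^{-a}e_i^T(WW^T+\Psi)^{a+1}e_j .$$
The term without $\Psi$ is $w_i^TG^aw_j$. Terms with at least two factors $\Psi$ are $O(1/\lambda)$. A term with exactly one factor $\Psi$ has $WW^T$ at one end, and $\|WW^Te_i\|\le C\sqrt\lambda$ for every $i$. Such a term is therefore $O(\lambda^{-1/2})$.

Apply Lemma 1 with $L=C\log(d/\delta)$ and take a union bound. With probability at least $1-\delta$, every discrepancy in Algorithm 1 is at most
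$$C\lambda^{-1/2}+C\Big(\frac Ln+\frac{L\,(d/\lambda^2)^\ell}{n^{\ell+1}}\Big)^{1/2}.$$
When $C_g$ is large enough, $L\le N$ and this bound is at most $\eta_0$. ∎

### C. Proof of Theorem 2(a)

A vanishing gap requires a quantitative form of (3).

**Lemma 4 (Weighted Factor Budget).** *Let $M\in\mathbb R^{r\times2}$ be nonzero. Let $G_1,\dots,G_r$ be symmetric with spectra in $[c_0,K]$, and let $\zeta\ge1$. Form $F$ by placing side by side the blocks $\zeta^{-|\alpha|}G_\alpha M$, over all words in the letters $[r]$, with the empty word first. Then there is a matrix $U$ with two orthonormal columns such that $FU=0$ and the top $2\times2$ block $U_0$ satisfies $|\det U_0|\ge c\,\zeta^{-r}$.*

*Proof.* Put $X_s=G_s/\zeta$. We choose vectors $f_1,f_2,\dots$ greedily, and write $E_t=\mathrm{span}(f_1,\dots,f_t)$.

At step $t$, the candidates are the columns of $M$ and the vectors $X_sf_j$ with $j<t$ and $s$ unused. Let $f_t$ be a candidate farthest from $E_{t-1}$, at distance $b_t$. If it was chosen as $X_sf_j$, mark $s$ as used. Stop when all candidates lie in the current span.

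This produces $q\le r$ independent vectors. The first uses no letter, so some letter $s_*$ stays unused. The space $E_q$ contains the columns of $M$ and is invariant under $X_{s_*}$.

Let $\mathcal D_t$ consist of the vectors obtained from a column of $M$, or from some $f_j$ with $j<t$, by applying zero or more distinct matrices $X_s$ whose letters are unused before step $t$. Then $f_t\in\mathcal D_t$ and $\mathcal D_{t+1}\subseteq\mathcal D_t$. We claim that every $y\in\mathcal D_t$ has two properties.

1. For $t\le q+1$, the projection of $y$ onto $E_{t-1}$ has coordinates bounded by $C$ in the basis $f_1,\dots,f_{t-1}$.
2. For $t\le q$, $\operatorname{dist}(y,E_{t-1})\le Cb_t$.

Property 1 is empty for $t=1$. Given property 1 at step $t$, we prove property 2 by induction on the number of matrices applied. With none applied, $y$ is a candidate or lies in $E_{t-1}$. Otherwise write $y=X_sy'$, where $y'=\sum_{j<t}\beta_jf_j+y''$ with $|\beta_j|\le C$ and $\|y''\|\le Cb_t$. Each $X_sf_j$ is a candidate and $\|X_s\|\le K$, which gives property 2.

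Next, the projections of $y$ onto $E_t$ and $E_{t-1}$ differ by a multiple of the component of $f_t$ orthogonal to $E_{t-1}$. By property 2, the multiplier is bounded by $C$. Applying property 1 to $y$ and to $f_t$ gives property 1 at step $t+1$. Both inductions have at most $r+1$ steps, so the claim holds.

Let $\Phi=[f_1,\dots,f_q]$. Property 1 at step $q+1$ gives $M=\Phi\tilde M$ and $X_{s_*}\Phi=\Phi\tilde X$, where $\tilde M$ and $\tilde X$ have entries bounded by $C$. The eigenvalues of $\tilde X$ are eigenvalues of $X_{s_*}$, so $|\det\tilde X|\ge(c_0/\zeta)^r$.

With $Z=\tilde X^{-1}\tilde M$, we have $M=X_{s_*}\Phi Z$. The columns of $X_{s_*}\Phi$ are distinct columns of $F$ outside its first block. Let $R$ have top block $I_2$, the rows of $-Z$ in the positions of those columns, and zeros elsewhere. Then $FR=0$, and
$$\det(R^TR)=\det(I+ZZ^T)=\frac{\det(\tilde X\tilde X^T+\tilde M\tilde M^T)}{(\det\tilde X)^2}\le C\zeta^{2r}.$$
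The matrix $U=R(R^TR)^{-1/2}$ has the required properties. ∎

**Lemma 5 (Stability of a Comparison).** *Let $r\ge2$. Suppose two configurations, with $M=[v_1,v_2]$ and $M'=[v_1',v_2']$, have moments that differ by at most $\eta$. If $\|v_1'\|\le\|v_2'\|$, then*
$$\|v_1\|^2-\|v_2\|^2\le C\eta\,\zeta^{2r-2}.$$

*Proof.* We may assume $\|v_1\|\ge\|v_2\|$ and $\|v_1\|^2>4K\eta\zeta/c_0^2$, since otherwise the claim is immediate. The moments of a one-letter word give
$$c_0\|v_1\|^2\le K\|v_1'\|^2+\eta\zeta,\qquad c_0\|v_2'\|^2\le K\|v_2\|^2+\eta\zeta .$$
Put $\theta=c_0/(2K)$. The first inequality yields $\|v_2'\|^2\ge\|v_1'\|^2\ge\theta\|v_1\|^2\ge2\eta\zeta/c_0$. The second then yields $\|v_2\|^2\ge\theta\|v_2'\|^2$. So all four columns have comparable norms.

Let $\Delta$ be the diagonal matrix with entries $\|v_i\|^2-\|v_i'\|^2$. Since $\|v_1\|^2-\|v_2\|^2\le2\|\Delta\|$, it suffices to bound $\|\Delta\|$.

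Let $F_1$ and $F_2$ be the matrices of Lemma 4 for the first configuration, with letters $1,\dots,r$ and $r+1,\dots,2r$ respectively. Define $F_1'$ and $F_2'$ likewise. Every entry of $F_1^TF_2-F_1'^TF_2'$ is a difference of moments, except for the two entries of $\Delta$.

Lemma 4 gives $U$ with $F_1U=0$ and $V$ with $F_2'V=0$. Then $U^T(F_1^TF_2-F_1'^TF_2')V=0$, and hence
$$\|U_0^T\Delta V_0\|\le C\eta.\tag{4}$$
Let $s_1\ge s_2$ and $s_1'\ge s_2'$ be the singular values of $U_0$ and $V_0$. Both $s_1s_2$ and $s_1's_2'$ are at least $c\zeta^{-r}$. The rest of the argument is symmetric in the two configurations, so assume $s_1\ge s_1'$. Let $\Lambda$ be a large constant.

*Case 1: $s_1\le\Lambda/\zeta$.* Then $s_2,s_2'\ge c\zeta^{1-r}/\Lambda$. By (4), $\|\Delta\|\le C\Lambda^2\eta\zeta^{2r-2}$.

*Case 2: $s_1>\Lambda/\zeta$.* Choose unit vectors $x,u$ with $U_0x=s_1u$. Every block of $F_1$ after the first has norm at most $C\|M\|/\zeta$. So $F_1Ux=0$ implies
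$$\|u_1v_1+u_2v_2\|\le C\|M\|/\Lambda .$$
The norms of $v_1$ and $v_2$ are comparable. For $\Lambda$ large enough, the inequality therefore forces $|u_1|,|u_2|\ge c$. Because $\Delta$ is diagonal, $\|\Delta\|\le C\|\Delta u\|$.

By (4), $s_1s_2'\|\Delta u\|\le C\eta$. Also $s_1s_2'\ge s_1's_2'\ge c\zeta^{-r}$. Thus $\|\Delta\|\le C\eta\zeta^r\le C\eta\zeta^{2r-2}$. ∎

*Proof of Theorem 2(a).* For a random colouring, let $\Gamma_s=\lambda^{-1}\sum w_jw_j^T$, summed over the features of colour $s$. Then $\mathbb E\Gamma_s=W^TW/(2r\lambda)$, and
$$\mathbb E\|\Gamma_s-\mathbb E\Gamma_s\|_F^2\le\frac{1}{2r\lambda^2}\sum_j\|w_j\|^4\le\frac{K^2}{2\lambda}.$$
Call the colouring *good* if $\|\Gamma_s-\mathbb E\Gamma_s\|\le1/(4rK)$ for all $s$. By Markov's inequality, it fails to be good with probability at most $16r^3K^4/\lambda\le1/4$. By Hoeffding's inequality, more than half of the colourings are good with probability at least $1-\delta/2$.

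Fix a good colouring and a pair $\{i,j\}$. Put $G_s=\lambda^{-1}W^T\Pi_{A_s}W+\Pi_0$. Removing two features changes $\Gamma_s$ by at most $2K/\lambda\le c_0$ in norm. So $M=[v_i,v_j]$ and the $G_s$ form a configuration.

In each statistic used by Algorithm 2, consecutive index sets along the path are disjoint. Hence $\Psi$ does not contribute to the expectation, and $\mathbb ET_{i'j'}=w_{i'}^TG_\alpha w_{j'}$.

Take $L=C\log(d/\delta)$. We may assume $L\le N$, since otherwise the gap condition forces $g>K^2$, which is impossible. Apply Lemma 1 conditionally on the colourings, with a union bound. With probability at least $1-\delta/2$, for every pair and every good colouring, the weighted statistics are within $\eta=C\sqrt{L/n}$ of the true moments. The fitted moments are then within $2\eta$ of the true ones.

If $i\in S$ and $j\notin S$, then $\|v_i\|^2-\|v_j\|^2\ge g'$. By Lemma 5 and the gap condition, every good colouring votes for $i$. So each member of $S$ has at least $d-m$ wins, and every other feature has at most $d-m-1$. ∎

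### D. Proof of Proposition 1

Consider a finite simple graph with independent uniform signs on its vertices. For an edge $e$, let $\xi_e$ be the product of the signs at its ends. We observe $Y_e=\sqrt{s_e}\,\xi_e+Z_e$, where the $Z_e$ are independent standard normal variables.

**Lemma 6 (Cycle Bound).** *Let $P$ be the law of $(Y_e)$. Let $P'$ be its law when $s_e$ is replaced by zero on an edge set $\mathcal E$. Then*
$$\mathrm{KL}(P\|P')\le\sum_{e\in\mathcal E}\Big(\frac{s_e^2}{2}+\sum_{\text{cycles }O\ni e}\ \prod_{f\in O}s_f\Big).$$

*Proof.* Reveal the observations one at a time, with $\mathcal E$ last. For $e\in\mathcal E$, let $b_e$ be the conditional mean of $\xi_e$ given the earlier observations. The conditional density of $Y_e$ relative to $\mathcal N(0,1)$ is
$$e^{-s_e/2}\big(\cosh(\sqrt{s_e}\,y)+b_e\sinh(\sqrt{s_e}\,y)\big).$$
Its second moment under $\mathcal N(0,1)$ is $\cosh s_e+b_e^2\sinh s_e$. By Jensen's inequality, the conditional divergence is at most the logarithm of this number, which is at most $s_e^2/2+s_eb_e^2$.

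By the chain rule, it remains to show that
$$\mathbb Eb_e^2\le\sum_{\text{paths}}\ \prod_{f\in\text{path}}s_f,\tag{5}$$
where the paths are simple, join the ends of $e$, and use only earlier edges. This is the information-percolation bound of [10], [11]. We include a proof for completeness.

Fix an earlier edge $f$, and condition on the other earlier observations. Let $\pi$ be the conditional probability that $\xi_f=1$. The conditional mean of $\xi_e$ given $\xi_f$ is an affine function of $\xi_f$. Thus the conditional second moment of $b_e$ depends on the channel at $f$ only through the variance of the posterior mean of $\xi_f$, and is nondecreasing in that variance.

Let $\phi_\pm$ be the densities of $\mathcal N(\pm\sqrt{s_f},1)$, and put $\phi=\pi\phi_++(1-\pi)\phi_-$. The Cauchy–Schwarz inequality gives $\pi(1-\pi)(\sqrt{\phi_+}+\sqrt{\phi_-})^2\le\phi$. The variance in question is therefore
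$$4\pi^2(1-\pi)^2\int\frac{(\phi_+-\phi_-)^2}{\phi}\le4\pi(1-\pi)\int\big(\sqrt{\phi_+}-\sqrt{\phi_-}\big)^2\le4\pi(1-\pi)s_f .$$
It is also at most $4\pi(1-\pi)$. A channel that reveals $\xi_f$ with probability $\min\{1,s_f\}$, and otherwise reveals nothing, gives variance exactly $4\pi(1-\pi)\min\{1,s_f\}$.

We may therefore replace the channels one at a time by these erasure channels without decreasing $\mathbb Eb_e^2$. After all replacements, $b_e=0$ unless a path of revealed edges joins the ends of $e$. A union bound gives (5). ∎

*Proof of Proposition 1(a).* Take as factors an orthonormal basis of the span of the nonzero $f_a$. The coefficient matrix of these $f_a$ differs from a matrix with orthonormal rows by at most $1/5$ in norm. Their Gram matrix thus has spectrum in $[16/25,36/25]$. There are $\lceil t/2\rceil$ factors, and the nonzero eigenvalues of $W^TW$ lie in
$$[16\lambda/25,\ 36\lambda/25+1]\subseteq[\lambda/2,2\lambda].$$
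Each block feature has noise variance one and signal variance at most $2\tau^2\le1$.

The part of $\gamma_0$ orthogonal to the factors appears only in the head, so it belongs to the noise of that feature. If $t$ is odd, this part is zero. If $t=2q$, the orthogonal complement of the factors in $\mathrm{span}(\gamma_0,\dots,\gamma_q)$ is spanned by $\sum_{a=0}^q(-5)^a\gamma_a$. The orthogonal part of $\gamma_0$ then has variance $\omega$. The head has signal variance $\epsilon(1-\omega)$ and noise variance $1+\epsilon\omega\le2$. ∎

*Proof of Proposition 1(b).* Build a graph with a root and levels $0,\dots,\ell$.

- Level $2a$ has $n$ *sample vertices*, which carry the signs of the $n$ realizations of $\gamma_a$.
- Level $2a-1$ has $D$ *feature vertices*, which carry the signs $u_j$ of block $a$.
- Consecutive levels are completely joined, and the root is joined to all of level $0$.

Give the root the sign $+1$. This does not change the law of the edge products.

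Condition on the absolute values of all realizations of the $\gamma_a$. Each edge has exactly one sample vertex, with realization $\gamma$. Put $s_e=\epsilon\gamma^2$ on root edges. On the other edges put $s_e=2\tau^2\beta^2\gamma^2$, where $\beta\in\{1,1/5\}$ is the corresponding coefficient in $f_a$.

The observations on the root edges are the samples of the head. A sample of a block feature is $(Y_e+Y_{e'})/\sqrt2$, where $e$ and $e'$ join that feature to that sample in the two adjacent levels. If there is only one adjacent level, use a fresh standard normal variable for $Y_{e'}$.

This map produces $P_\ell$. It produces $P_{\ell-1}$ when the signal is removed from the set $\mathcal E$ of edges between the last two levels. By convexity and data processing, it suffices to average the bound of Lemma 6 over the absolute values. We use $\mathbb E\gamma^4=3$ and $\varrho=48nD\tau^4$.

The terms $s_e^2/2$ contribute at most $6nD\tau^4\le\varrho$.

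A cycle avoiding the root has $b\ge2$ sample vertices and $b$ feature vertices. Its expected weight is at most $(12\tau^4)^b$. There are at most $(4nD)^b$ such cycles with a marked edge in $\mathcal E$. Indeed, the marked edge has $nD$ choices, and each further vertex has at most $2n$ or $2D$ choices. These cycles contribute at most $\sum_{b\ge2}\varrho^b\le\varrho$.

A cycle through the root has $b$ sample vertices and $b-1$ feature vertices. If it meets $\mathcal E$, it reaches level $\ell$, so $b\ge\ell+1$. Its expected weight is at most $3\epsilon^2(12\tau^4)^{b-1}$. There are at most $n(4nD)^{b-1}$ such cycles, each with at most $2b$ choices of marked edge. They contribute at most
$$6n\epsilon^2\sum_{b\ge\ell+1}b\varrho^{b-1}\le12(\ell+2)\,n\epsilon^2\varrho^\ell .$$
Adding the three contributions proves the claim. ∎

### E. Proofs of the Lower Bounds

Put $\rho=n\lambda^2/d$.

**Lemma 7 (Forcing $k+1$ Misses).** *There is $c_1=c_1(r)\in(0,1)$ such that the following holds. Let $\ell\ge1$ and $k\ge0$ satisfy $(2k+1)\ell\le2r-2$. Let $r<m\le\lambda$ and $\epsilon\in(0,1]$, and suppose*
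$$\rho\le c_1,\qquad \lambda/d\le c_1\epsilon,\qquad n\epsilon^2\rho^\ell\le c_1,\qquad g\le c_1\epsilon .$$
*Then every selector misses more than $k$ features with probability at least $4^{-k-1}$ in some model satisfying (A1)–(A3).*

*Proof.* Let $D=\lfloor d/(4r)\rfloor$. Take $2k+1$ independent chains, and let $B$ be the set of their heads. Add one independent factor that carries three groups of features, all with unit noise variance:

- $m-k-1$ *fixed* features with SNR $\epsilon$;
- $k+1$ *reference* features with SNR $\epsilon(1-\omega/2)$;
- $D$ features with loading $\tau$.

This factor has strength between $\lambda$ and $\lambda+m\le2\lambda$. The construction uses at most $(2r-1)D+2r+m$ features. For small $c_1$, this number is at most $d$, and also $D\ge d/(8r)$, $\varrho\le1/2$ and $2\tau^2\le\epsilon/4$. The remaining features are independent standard normal noise.

A hypothesis is a set $H\subseteq B$ that is empty or has size $k+1$. Under $H$, chains with heads in $H$ have the odd length in $\{\ell-1,\ell\}$, and the others have the even length. The number of factors is at most
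$$(k+1)\lceil\ell/2\rceil+k\lfloor\ell/2\rfloor+1=\lceil(2k+1)\ell/2\rceil+1\le r .$$
By Proposition 1(a), (A1)–(A3) hold with gap $\epsilon\omega/4\ge g$. The top set $S_H$ contains the fixed features. It is completed by $H$ if $H\ne\emptyset$, and by the reference features if $H=\emptyset$.

Every set $\hat S$ of size $m$ misses more than $k$ features under some hypothesis. If $|\hat S\cap B|\ge k+1$, take $H=\emptyset$. Otherwise take $H\subseteq B\setminus\hat S$ of size $k+1$.

Let $Q_H$ be the law of the data under $H$, averaged over the signs. There are at most $2^{2k+1}$ hypotheses, so some $H$ satisfies
$$Q_\emptyset\big(|S_H\setminus\hat S|>k\big)\ge2\cdot4^{-k-1}.$$
The chains are independent, and $\varrho\le384r\rho$. Proposition 1(b) and Pinsker's inequality give, for small $c_1$,
$$\mathrm{TV}(Q_H,Q_\emptyset)\le(k+1)\,\mathrm{TV}(P_\ell,P_{\ell-1})\le4^{-k-1}.$$
So the selector fails with probability at least $4^{-k-1}$ under $Q_H$. It therefore does so for some fixed choice of signs. ∎

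*Proof of Theorem 1(b).* Since $k\le r-2$, we have $\ell\ge1$. Take $\epsilon=1$ and $c=c_1$. The condition on $n$ gives $n\rho^\ell\le c_1^{\ell+1}$. Hence $\lambda/d\le\rho\le c_1$, and Lemma 7 applies. ∎

*Proof of Theorem 2(b).* First suppose $\rho\le c_1^{3/2}$. Take $k=0$, $\ell=2r-2$ and
$$\epsilon=\sqrt{c_1}\,\min\{1,\,n^{-1/2}\rho^{1-r}\}.$$
Then $n\epsilon^2\rho^\ell\le c_1$, and $\lambda/d=\rho/(n\lambda)\le c_1^{3/2}n^{-1/2}\le c_1\epsilon$. Since $\kappa\le2/\rho$, the assumed bound on $g$ gives $g\le c_1\epsilon$ for small $c$. Lemma 7 applies.

Now suppose $\rho>c_1^{3/2}$. Then $\kappa\le C$, so it suffices to treat $g\le1/(4\sqrt n)$. Use one factor and unit noise variances. Give $m-1$ features loading $1$, and give $\lceil2\lambda\rceil$ features loading $1/2$. Give two further features the loadings $1$ and $1-1/(4\sqrt n)$, in either order. All other loadings are zero.

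Since $3\le m\le\lambda\le d/4$, both models satisfy (A1)–(A3), and their top sets differ. Even when the factor values are revealed, the divergence between the two sample laws is $1/16$. By Pinsker's inequality their total variation distance is less than $1/2$. Every selector therefore errs with probability at least $1/4$ under one of them. ∎
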